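# Quantum Recoverability from Expansion Coefficients: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The expansion coefficient of a quantum channel on a set of states is the proportion of distinguishability that is guaranteed to survive the channel. For the relative entropy, coefficient one means that the set can be recovered perfectly, and we can ask how much recoverability remains at coefficient $\eta<1$. We answer this question when the set is the image of a channel with input dimension $d$. For fixed $\eta\in(0,1)$, the worst case of the optimal recovery fidelity is

$$\exp\Big(-\sqrt{\log(1/\eta)\,\log d}+O(\log\log d)\Big),$$

whereas the argument of Iyer, Wu, Belzig and Smith guarantees $d^{-(1-\eta)/2}$. The same law holds for every monotone Riemannian semi-norm whose kernel is $O(x^{-p})$ at zero for some $p<1$, including the SLD Fisher information, and for the standard $f$-divergences that induce these semi-norms. It fails for the maximal semi-norm.

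An explicit mixture of rotated Petz maps achieves the guarantee, and the matching examples are classical. If the Holevo capacity is bounded by $\chi$ and the dimension is left free, the same construction shows that the known guarantee $e^{-(1-\eta)\chi/2}$ for the relative entropy is exactly optimal, for all $\eta\in(0,1)$ and $\chi>0$.

## 1 Introduction

This work determines how well a quantum channel can be undone when it is only known to preserve a fixed proportion of distinguishability. By the data-processing inequality, the relative entropy, the standard $f$-divergences and the monotone Riemannian semi-norms can only decrease under a channel $\mathcal N$. Contraction coefficients record the largest proportion that survives [1, 2], and expansion coefficients record the smallest [3, 4]. For the relative entropy $D$ and a set of states $\mathcal C$, the latter is

$$\check\eta(\mathcal N;\mathcal C)=\inf_{\rho\ne\gamma\in\mathcal C}\frac{D(\mathcal N(\rho)\|\mathcal N(\gamma))}{D(\rho\|\gamma)} .$$

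Over all states this coefficient often vanishes [3, 4]. One therefore takes $\mathcal C=\operatorname{Im}\mathcal M$ for a second channel $\mathcal M$, which may be thought of as an encoding.

Equality in the data-processing inequality characterises reversibility [5, 6]. Iyer, Wu, Belzig and Smith [4, Section 6.1] proposed reading expansion coefficients as a quantitative form of this fact. Suppose that $\check\eta(\mathcal N;\operatorname{Im}\mathcal M)\ge\eta$, and that $\mathcal M$ has input dimension $d$ and Holevo capacity $\chi$. Their argument, based on the universal recovery map of [7], recovers every state of $\operatorname{Im}\mathcal M$ with fidelity at least

$$e^{-(1-\eta)\chi/2}\ \ge\ d^{-(1-\eta)/2}.\tag{1}$$

Other recovery bounds, for instance [8–12], are expressed through an additive loss of some divergence between a state and a reference state. Later work on expansion coefficients treats reference systems [13], composition of channels [14] and amplitude damping [15]. We are not aware of an improvement of (1), or of examples showing how far it could be improved.

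Our main finding is that the true dependence on $d$ is subpolynomial. Let $F(\eta,d)$ be the optimal recovery fidelity, minimised over all pairs $\mathcal N,\mathcal M$ as above. There is an absolute constant $C$ such that, for all $\eta\in(0,1)$ and $d\ge2$,

$$\frac{\eta}{14\sqrt{1+b}}\,e^{-b}\ \le\ F(\eta,d)\ \le\ C\eta^{-C}(1+b)\,e^{-b},\qquad b:=\sqrt{\log(1/\eta)\log d}.$$

For example, suppose that $n$ qubits are encoded and that half of every relative entropy survives. The bound (1) gives $2^{-n/4}$, while the true worst case is $2^{-\sqrt n}$ up to a factor polynomial in $n$. The upper bound also shows that the expansion coefficient can tend to one while the fidelity of every recovery map tends to zero.

For fixed $\eta$, the exponent is the same for every Riemannian semi-norm whose kernel is $O(x^{-p})$ at zero with $p<1$. There were two reasons to expect otherwise. Bounded and unbounded kernels have inequivalent relative expansion coefficients [4, Theorem 5.5], and preserving the SLD Fisher information of a general family of states does not imply reversibility [11]. Some restriction on the kernel is necessary, since the maximal semi-norm guarantees only the trivial fidelity $d^{-1/2}$.

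In contrast, we show that the first expression in (1) is exactly optimal for every $\eta$ and $\chi$.

The improved guarantee uses the convexity of $\operatorname{Im}\mathcal M$. Integrating the semi-norm along a segment controls the loss of Rényi divergences at many orders simultaneously. This step follows an idea of Choi, Ruskai and Seneta [16], developed in [17] and, for the BKM metric, in [18]. We then adapt the interpolation method of [19, 7] to a recovery inequality involving two different Rényi orders, in the spirit of Dupuis' chain rules [20], and average it over a sequence of orders that telescopes. The examples use random hash functions to build a channel that acts on $f$-divergences almost like an erasure, while admitting no good recovery map.

The paper is arranged as follows.

- Section 2 fixes notation and states the results that we cite.
- Section 3 builds Rényi-type divergences from Riemannian semi-norms and compares them with the sandwiched Rényi divergences.
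- Section 4 proves the recovery guarantee.
- Section 5 constructs the examples and deduces the optimal laws.
- Section 6 concludes with open problems.

## 2 Preliminaries

### 2.1 Notation

Hilbert spaces are finite dimensional and logarithms are natural. We write $\mathcal D(\mathcal H)$ for the density operators, $\|\cdot\|_p$ for the Schatten norms and $X_+$ for the positive part of $X$. The conjugate exponent of $\alpha\in[1,\infty]$ is $\alpha'$. Constants denoted by $C$ may change between occurrences, and are absolute unless stated otherwise.

The fidelity is $F(\rho,\gamma):=\|\sqrt\rho\sqrt\gamma\|_1$. It is concave in each argument, does not decrease under channels, and satisfies $F(\rho,W^*W)=\|W\rho^{1/2}\|_1$.

Throughout, $\mathcal M:\mathcal B(\mathcal H_A)\to\mathcal B(\mathcal H_A')$ and $\mathcal N:\mathcal B(\mathcal H_A')\to\mathcal B(\mathcal H_B)$ are quantum channels. We write $\widehat{\mathcal N}$ for the adjoint, $d_A:=\dim\mathcal H_A$, and $\operatorname{Im}\mathcal M:=\mathcal M(\mathcal D(\mathcal H_A))$. A classical channel is identified with the quantum channel that measures in the standard basis and prepares the corresponding diagonal state.

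Once a reference state $\gamma$ is fixed, we restrict $\mathcal H_A'$ and $\mathcal H_B$ to the supports of $\gamma$ and $\mathcal N(\gamma)$. Both states are then positive definite. A recovery channel on the restricted space extends to a channel on the whole of $\mathcal H_B$.

### 2.2 Standard $f$-divergences and Riemannian Semi-norms

We use the conventions of [4]. The class $\mathcal F$ consists of the operator convex $f$ on $(0,\infty)$ with $f(1)=0$ and $f''(1)>0$. For states $\rho=\sum_i\rho_iP_i$ and $\gamma=\sum_j\gamma_jQ_j$ with equal support,

$$D_f^{\rm std}(\rho\|\gamma):=\sum_{i,j}\gamma_jf(\rho_i/\gamma_j)\operatorname{Tr}P_iQ_j .$$

The class $\mathcal K$ consists of the operator convex kernels $\kappa$ with $x\kappa(x)=\kappa(1/x)$ and $\kappa(1)=1$. Each has a representation

$$\kappa(x)=\frac{1+x}{2x}\int_{[0,1]}\Big(1+\frac{\sigma(x-1)^2}{(1+\sigma)^2x}\Big)^{-1}dm(\sigma)\tag{2}$$

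with a probability measure $m$ [4, Eq. (7)]. For a positive operator $S=\sum_is_iP_i$ and a Hermitian $X$ supported in $\operatorname{supp}S$, put

$$\|X\|^2_{\kappa,S}:=\sum_{i,j}s_j^{-1}\kappa(s_i/s_j)\,\|P_iXP_j\|_2^2 .$$

All these sums run over nonzero eigenvalues. Every kernel lies between the SLD kernel $\kappa_{\min}(x)=2/(1+x)$ and $\kappa_{\max}(x)=(1+x)/(2x)$. Thus

$$\max_{T=T^*}\big(2\operatorname{Tr}XT-\operatorname{Tr}ST^2\big)=\|X\|^2_{\kappa_{\min},S}\le\|X\|^2_{\kappa,S}\le\|X\|^2_{\kappa_{\max},S}=\operatorname{Tr}X^2S^{-1}.\tag{3}$$

The local behaviour of $D_f^{\rm std}$ is given by the kernel $\kappa_f(x)=\frac{f(x)+xf(1/x)}{f''(1)(x-1)^2}$. For the relative entropy this is $\kappa_{\rm BKM}(x)=\frac{\log x}{x-1}$, and

$$\|X\|^2_{{\rm BKM},S}=\int_0^\infty\operatorname{Tr}\big[(X(S+r)^{-1})^2\big]\,dr .$$

**Definition 2.1 (Tame Kernels).** A kernel $\kappa\in\mathcal K$ is *tame* if $\kappa(x)=O(x^{-p})$ as $x\to0^+$ for some $p<1$.

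All bounded kernels are tame, as are $\kappa_{\rm BKM}$ and $x^{-1/2}$. The kernel $\kappa_{\max}$ is not.

### 2.3 Rényi and Hockey-Stick Divergences

We need the Stein–Hirschman interpolation theorem.

**Lemma 2.2** ([7, Lemma 3.2]). *For each $\theta\in(0,1)$ there are probability measures $\mathsf m^0_\theta,\mathsf m^1_\theta$ on $\mathbb R$ with the following property. Let $\Gamma$ be a bounded continuous matrix-valued function on the strip $0\le\operatorname{Re}z\le1$, holomorphic in its interior. If $p_0,p_1\in[1,\infty]$ and $1/p_\theta=(1-\theta)/p_0+\theta/p_1$, then*

$$\log\|\Gamma(\theta)\|_{p_\theta}\le(1-\theta)\int\log\|\Gamma(it)\|_{p_0}\,d\mathsf m^0_\theta(t)+\theta\int\log\|\Gamma(1+it)\|_{p_1}\,d\mathsf m^1_\theta(t).$$

*The measure $\mathsf m^1_\theta$ has density $\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)}$.*

For $S>0$ and $\alpha\in[1,\infty]$, define the norm $[\xi]_{\alpha,S}:=\|S^{-1/(2\alpha')}\xi\|_{2\alpha}$. Lemma 2.2, applied to $\Gamma(z)=S^{-(1-z)/(2\alpha')-z/2}\xi$, gives

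$$[\xi]_{q,S}^{\,q}\le[\xi]_{\alpha,S}^{\,\alpha}\,[\xi]_{\infty,S}^{\,q-\alpha}\qquad(1\le\alpha\le q<\infty).\tag{4}$$

The sandwiched Rényi quantities [21, 22] of order $\alpha>1$ are

$$\widetilde Q_\alpha(\rho\|S):=[\rho^{1/2}]_{\alpha,S}^{2\alpha},\qquad\widetilde D_\alpha(\rho\|S):=2\alpha'\log\,[\rho^{1/2}]_{\alpha,S}.$$

The second definition includes $\alpha=\infty$. For states with $\rho\le e^R\gamma$, we have $0\le\widetilde D_\alpha(\rho\|\gamma)\le R$.

The hockey-stick divergence is $E_\lambda(\rho\|S):=\operatorname{Tr}(\rho-\lambda S)_+$. The Hirche–Tomamichel quantity [18] can be written as

$$Q^{\rm HT}_\alpha(\rho\|S):=\alpha(\alpha-1)\int_0^\infty\lambda^{\alpha-2}E_\lambda(\rho\|S)\,d\lambda .$$

The following trace formula was conjectured in [23] and proved by Liu, Hirche and Cheng.

**Lemma 2.3** ([24, Theorems 3.1 and 4.4, Proposition 4.5]). *For a state $\rho$, an operator $S>0$ and $1<\alpha<\infty$,*

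$$Q^{\rm HT}_\alpha(\rho\|S)=(\alpha-1)\int_0^\infty\operatorname{Tr}\big[(\rho^{1/2}(S+r)^{-1}\rho^{1/2})^\alpha\big]\,dr\ \le\ \widetilde Q_\alpha(\rho\|S).$$

All three expressions are homogeneous of degree $1-\alpha$ in $S$, so $S$ need not be normalised.

### 2.4 Expansion Coefficients and Recovery Fidelity

The divergence and Riemannian expansion coefficients are

$$\check\eta^{\rm std}_f(\mathcal N;\operatorname{Im}\mathcal M):=\inf_{\rho,\gamma}\frac{D_f^{\rm std}(\mathcal{NM}(\rho)\|\mathcal{NM}(\gamma))}{D_f^{\rm std}(\mathcal M(\rho)\|\mathcal M(\gamma))},\qquad\check\eta^{\rm Riem}_\kappa(\mathcal N;\operatorname{Im}\mathcal M):=\inf_{\rho,X}\frac{\|\mathcal{NM}(X)\|^2_{\kappa,\mathcal{NM}(\rho)}}{\|\mathcal M(X)\|^2_{\kappa,\mathcal M(\rho)}}.$$

Here $\rho,\gamma\in\mathcal D(\mathcal H_A)$ have equal support, $X$ is traceless, Hermitian and supported in $\operatorname{supp}\rho$, and the denominators are nonzero. By [4, Proposition 4.1 and Theorem 4.2],

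$$\check\eta_f^{\rm std}\le\check\eta_{\kappa_f}^{\rm Riem},\qquad\check\eta^{\rm std}_{x\log x}=\check\eta^{\rm Riem}_{\rm BKM}.\tag{5}$$

**Definition 2.4 (Recovery Fidelity).** With the maximum taken over all channels $\mathcal R$, let

$$F_{\rm rec}(\mathcal N;\operatorname{Im}\mathcal M):=\max_{\mathcal R}\min_{\rho\in\operatorname{Im}\mathcal M}F\big(\rho,\mathcal R\circ\mathcal N(\rho)\big).$$

Let $F^{\rm Riem}_\kappa(\eta,d)$ be its infimum over all pairs with $d_A\le d$ and $\check\eta^{\rm Riem}_\kappa(\mathcal N;\operatorname{Im}\mathcal M)\ge\eta$. Define $F_f^{\rm std}(\eta,d)$ in the same way. The dimensions of $\mathcal H_A'$ and $\mathcal H_B$ are unrestricted.

We use the Holevo capacity in its radius form,

$$\chi(\mathcal M):=\min_{\gamma\in\operatorname{Im}\mathcal M}\max_{\rho\in\operatorname{Im}\mathcal M}D(\rho\|\gamma)\le\log d_A .$$

The universal recovery map of [7] depends only on $\gamma$ and $\mathcal N$. For $\operatorname{supp}\rho\subseteq\operatorname{supp}\gamma$ it satisfies

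$$-2\log F(\rho,\mathcal R\circ\mathcal N(\rho))\le D(\rho\|\gamma)-D(\mathcal N(\rho)\|\mathcal N(\gamma)).$$

Bounding the right-hand side by $(1-\eta)D(\rho\|\gamma)$, as in the proof of [4, Corollary 6.2], gives (1).

## 3 From Riemannian Semi-norms to Rényi Divergences

Throughout this section, $\rho$ and $\gamma>0$ are states with $\rho\le e^R\gamma$, and

$$s\in(0,\tfrac12],\qquad\alpha:=1+s,\qquad u:=1/\alpha'=s/\alpha,\qquad\xi:=\rho^{1/2}.$$

We omit the argument $(\rho\|\gamma)$ where it is clear.

### 3.1 Integrating along a Segment

The scalar identity

$$x^{1+s}=\frac{\sin\pi s}{\pi}\int_0^\infty\lambda^{s-1}\frac{x^2}{x+\lambda}\,d\lambda\tag{6}$$

suggests the following Rényi-type quantities for each $\kappa\in\mathcal K$:

$$G_\kappa(\lambda):=\|\rho\|^2_{\kappa,\rho+\lambda\gamma},\qquad Q^\kappa_\alpha:=\frac{\sin\pi s}{\pi}\int_0^\infty\lambda^{s-1}G_\kappa(\lambda)\,d\lambda,\qquad D^\kappa_\alpha:=\frac1s\log Q^\kappa_\alpha .$$

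The integral converges because (3) gives

$$G_\kappa(\lambda)\le\operatorname{Tr}\rho^2(\rho+\lambda\gamma)^{-1}\le\min\{1,e^R/\lambda\}.\tag{7}$$

An expansion coefficient bounds the additive loss of $D_\alpha^\kappa$, however large $D^\kappa_\alpha$ itself may be.

**Lemma 3.1.** *If $\rho,\gamma\in\operatorname{Im}\mathcal M$ and $\check\eta^{\rm Riem}_\kappa(\mathcal N;\operatorname{Im}\mathcal M)\ge\eta$ with $\eta\in(0,1)$, then*

$$D^\kappa_\alpha(\mathcal N(\rho)\|\mathcal N(\gamma))\ge D^\kappa_\alpha(\rho\|\gamma)-\frac1s\log\frac1\eta .$$

*Proof.* Let $\sigma_\lambda:=(\rho+\lambda\gamma)/(1+\lambda)$, so that $\rho=\sigma_\lambda+\frac{\lambda}{1+\lambda}(\rho-\gamma)$. In the inner product at $\sigma_\lambda$, the operator $\sigma_\lambda$ has norm one and is orthogonal to every traceless operator. Hence

$$G_\kappa(\lambda)=\frac1{1+\lambda}+\frac{\lambda^2}{(1+\lambda)^3}\|\rho-\gamma\|^2_{\kappa,\sigma_\lambda}.$$

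Choose preimages of $\rho$ and $\gamma$ under $\mathcal M$. Their difference is an admissible tangent vector at each of their proper mixtures. Applying $\mathcal N$ therefore multiplies the second term by at least $\eta$ and leaves the first unchanged. Integration gives $Q_\alpha^\kappa(\mathcal N(\rho)\|\mathcal N(\gamma))\ge\eta\,Q^\kappa_\alpha(\rho\|\gamma)$. ∎

To compare $D_\alpha^\kappa$ with $\widetilde D_\alpha$, set

$$\nu:=\|\xi\gamma^{-u}\xi\|_\alpha=e^{u\widetilde D_\alpha}\ge1 .$$

By Schatten duality, there is a state $\tau$ with $\nu=\operatorname{Tr}[\xi\gamma^{-u}\xi\,\tau^u]$. Take spectral decompositions $\gamma=\sum_i\gamma_iP_i$ and $\tau=\sum_j\tau_j\Pi_j$, and put $\xi_{ij}:=P_i\xi\Pi_j$. Let $\mu$ be the measure on $(0,\infty)$ that places mass $\|\xi_{ij}\|_2^2$ at $\gamma_i/\tau_j$ whenever $\tau_j>0$. Then

$$\int d\mu\le1,\qquad\int x^{-u}d\mu(x)=\nu,\qquad\int x^{-1}d\mu(x)=\operatorname{Tr}[\xi\gamma^{-1}\xi\,\tau]\le e^R.\tag{8}$$

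### 3.2 The BKM Case

**Proposition 3.2.** *We have*

$$D_\alpha^{\rm BKM}\le\widetilde D_\alpha\le D_\alpha^{\rm BKM}+\log(1+\alpha sR)+\log64 .$$

*Proof.* We first identify $Q_\alpha^{\rm BKM}$. Lemma 2.3 at order two gives

$$G_{\rm BKM}(\lambda)=2\int_0^1E_t(\rho\|\rho+\lambda\gamma)\,dt=\int_0^\infty\frac{2\lambda^2}{(x+\lambda)^3}E_x(\rho\|\gamma)\,dx,$$

where we substituted $x=t\lambda/(1-t)$. Differentiating (6) twice in $x$ and exchanging the order of integration shows that $Q_\alpha^{\rm BKM}=Q_\alpha^{\rm HT}$. The first inequality now follows from Lemma 2.3.

For the second, let $y_0:=e^{-\alpha R}$ and define

$$g(y):=\begin{cases}0,&y<y_0,\\ y^{-1},&y_0\le y\le1,\\ y^{-\alpha},&y>1,\end{cases}\qquad B_r:=\sum_{j:\,\tau_j>0}g(r/\tau_j)^u\,\Pi_j .$$

Then $\int_0^\infty\operatorname{Tr}B_r^{\alpha'}dr=\int_0^\infty g(y)\,dy=\alpha R+1/s$. Hölder's inequality and Lemma 2.3 give

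$$\int\!\!\int_0^\infty\frac{g(y)^u}{x+y}\,dy\,d\mu(x)=\int_0^\infty\operatorname{Tr}\big[\xi(\gamma+r)^{-1}\xi B_r\big]dr\le\frac1s\,(Q_\alpha^{\rm BKM})^{1/\alpha}(1+\alpha sR)^u.\tag{9}$$

Since $\int_0^\infty y^{-u}(x+y)^{-1}dy=\pi x^{-u}/\sin\pi u\ge x^{-u}/u$, the inner integral on the left is at least

$$\frac{x^{-u}}u-\frac1x\int_0^{y_0}y^{-u}dy-\int_1^\infty(y^{-u}-y^{-s})\frac{dy}y=\frac{x^{-u}}u-\frac{\alpha e^{-R}}x-1 .$$

By (8) and $\nu\ge1$, the left-hand side of (9) is at least $\nu/u-\alpha-1\ge\nu(1-\alpha s)/s$. Taking logarithms and multiplying by $\alpha'$, we obtain

$$\widetilde D_\alpha\le D^{\rm BKM}_\alpha+\log(1+\alpha sR)+\alpha^2\,\frac{-\log(1-\alpha s)}{\alpha s}.$$

The last term increases with $s$ and equals $\log64$ at $s=\frac12$. ∎

### 3.3 Other Riemannian Semi-norms

For other kernels we allow an error logarithmic in $R$. The error must not depend on the dimension of the space carrying $\rho$ and $\gamma$, since that dimension is unrestricted. The next two proofs borrow the $K$-functional and truncation techniques of real interpolation [25].

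**Proposition 3.3.** *For every $\kappa\in\mathcal K$,*

$$\widetilde D_\alpha\le D_\alpha^\kappa+C\log(R+1/s).$$

*Proof.* Let $J(r):=\int\frac r{x+r}\,d\mu(x)$. We claim that

$$J(r)-\lambda r\le G_\kappa(\lambda)\qquad\text{for all }r,\lambda>0.\tag{10}$$

Set

$$Z:=\sum_{i,j}\frac{\sqrt{r\tau_j}}{\gamma_i+r\tau_j}\,\xi_{ij},\qquad Y:=(r\tau)^{1/2},\qquad T:=ZZ^*(\lambda+ZZ^*)^{-1},$$

where the sum includes a possible zero eigenvalue of $\tau$. The blocks $\xi_{ij}$ are orthogonal, so

$$\|\xi-ZY\|_2^2+\operatorname{Tr}\gamma ZZ^*=\sum_{i,j}\frac{\gamma_i}{\gamma_i+r\tau_j}\|\xi_{ij}\|_2^2=1-J(r).$$

Completing the square in $Y$ gives $\|\xi-ZY\|_2^2+\lambda\|Y\|_2^2\ge\operatorname{Tr}\rho(I-T)$. We also have $\|Y\|_2^2=r$, $I-T\ge(I-T)^2$ and $ZZ^*\ge\lambda T^2$. Therefore

$$1-J(r)+\lambda r\ge\operatorname{Tr}\rho(I-T)^2+\lambda\operatorname{Tr}\gamma T^2=1-\big(2\operatorname{Tr}\rho T-\operatorname{Tr}(\rho+\lambda\gamma)T^2\big).$$

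Now (3) proves (10).

The derivative $\ell(r):=J'(r)=\int x(x+r)^{-2}d\mu(x)$ is decreasing. By (8),

$$\ell\le e^R,\qquad\int_0^\infty\ell(r)\,dr\le1,\qquad\int_0^\infty\ell(r)r^{-u}dr=\frac{\pi u}{\sin\pi u}\,\nu\ge\nu .$$

Maximising (10) over $r$ gives $\int_0^\infty(\ell(r)-\lambda)_+dr\le G_\kappa(\lambda)$. Integrating this against $\lambda^{s-1}$ yields

$$\|\ell\|_{L^\alpha}^\alpha\le\frac{\alpha\pi s}{\sin\pi s}\,Q^\kappa_\alpha\le e^{2s}Q_\alpha^\kappa .$$

Choose $r_0:=(se^{-R}/3)^\alpha$ and $r_1:=(2/s)^{1/u}$. The integral of $\ell(r)r^{-u}$ over $(0,r_0)$ is at most $\alpha e^Rr_0^{1/\alpha}\le s/2$. Over $(r_1,\infty)$ it is at most $r_1^{-u}=s/2$. Hölder's inequality on $[r_0,r_1]$ then gives

$$(1-s)\nu\le\nu-s\le\|\ell\|_{L^\alpha}\big(\log(r_1/r_0)\big)^u .$$

Hence $\widetilde D_\alpha\le D_\alpha^\kappa+\log\log(r_1/r_0)+C$. The result follows because $\log(r_1/r_0)\le C(R+1/s)^2$ and $1/s\ge2$. ∎

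The reverse comparison is the only place where tameness is needed.

**Proposition 3.4.** *If $\kappa$ is tame, there are constants $s_\kappa\in(0,\frac12]$ and $C_\kappa$ such that, for $s\le s_\kappa$,*

$$D_\alpha^\kappa\le\widetilde D_\alpha+C_\kappa\log(2+R).$$

*Proof.* *Step 1 (reduction to power kernels).* Let $h_p(x):=\frac12(x^{-p}+x^{p-1})$ and write $x=e^t$. Then $\sqrt x\,h_p(x)=\cosh((p-\frac12)t)$ is nondecreasing in $p\in[\frac12,1]$, and $h_1=\kappa_{\max}$. The function $\sqrt x\,\kappa(x)$ is also even in $t$.

By tameness, there are $p_1\in[\frac12,1)$ and $t_1$ such that $\kappa\le h_{p_1}$ for $|t|\ge t_1$. Since $\kappa\ne\kappa_{\max}$, the measure in (2) is not concentrated at zero. Thus $\kappa\le\kappa_{\max}-ct^2$ on $|t|\le t_1$, for some $c>0$. On the same interval, $\kappa_{\max}-h_p\le C_{t_1}(1-p)t^2$. It follows that $\kappa\le h_p$ everywhere once $p<1$ is close enough to one.

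Fix such a $p$, and set $q:=1/p\in(1,2]$ and $s_\kappa:=(q-1)/16$. Given $\lambda$, let $S:=\rho+\lambda\gamma$ and abbreviate $[\,\cdot\,]_\beta:=[\,\cdot\,]_{\beta,S}$. Since $[\xi]_\infty\le1$ and $q'\ge q$, Hölder's inequality and (4) give

$$G_\kappa(\lambda)\le\operatorname{Tr}\big[(\xi S^{-p}\xi)(\xi S^{p-1}\xi)\big]\le[\xi]_{q'}^2\,[\xi]_q^2\le[\xi]_q^{2q}.\tag{11}$$

*Step 2 (a pointwise estimate).* We show that, for $\omega\ge1$ and $s\le s_\kappa$,

$$G_\kappa(\lambda)\le E_{\lambda/\omega}+C\omega^{-s_\kappa}\lambda^{-s}\widetilde Q_\alpha .\tag{12}$$

Write $E:=E_{\lambda/\omega}$ and $U:=(\omega/\lambda)^s\widetilde Q_\alpha$. Since $S\ge\lambda\gamma$, operator monotonicity gives $[\xi]_\alpha^{2\alpha}\le U$. Since $E_x$ decreases in $x$, Lemma 2.3 gives $\widetilde Q_\alpha\ge Q_\alpha^{\rm HT}\ge(\lambda/\omega)^sE$, so $E\le U$.

We split $\xi$ using the positive part of $\rho-\lambda\gamma/\omega$, as in the smoothing argument of [26]. Define

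$$P:=(\rho-\lambda\gamma/\omega)_+,\qquad W:=P+\lambda\gamma/\omega\ge\rho,\qquad\xi_1:=PW^{-1}\xi,\qquad\xi_2:=\xi-\xi_1 .$$

Then $\xi_1\xi_1^*\le PW^{-1}P\le P$, and likewise $\xi_2\xi_2^*\le\lambda\gamma/\omega$. Consequently,

$$[\xi_1]_1^2\le E,\qquad[\xi_2]_\infty\le\omega^{-1/2},\qquad[\xi_1]_\infty\le1+\omega^{-1/2}.$$

By (4), $[\xi_1]_\alpha^{2\alpha}\le2E\le 2U$. The triangle inequality then gives $[\xi_2]_\alpha^{2\alpha}\le16U$. Applying (4) again,

$$[\xi_1]_q^{2q}\le(1+3\omega^{-1/2})E,\qquad[\xi_2]_q^{2q}\le16\,\omega^{-(q-\alpha)}U .$$

The triangle inequality and the bound $(x+y)^{2q}\le x^{2q}+2qy(x+y)^{2q-1}$ now yield

$$[\xi]_q^{2q}\le E+C\big(\omega^{-1/2}+\omega^{-(q-\alpha)/(2q)}\big)U .$$

Both $\frac12$ and $\frac{q-\alpha}{2q}$ are at least $2s_\kappa$, and $\omega^s\le\omega^{s_\kappa}$. Together with (11), this proves (12).

*Step 3 (integration).* On $(0,1)$ use $G_\kappa(\lambda)\le1\le E_{\lambda/\omega}+\lambda$. On $[1,e^{2R}]$ use (12), and beyond $e^{2R}$ use (7). Since $\sin\pi s\le\pi s$,

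$$Q_\alpha^\kappa\le s\int_0^\infty\lambda^{s-1}E_{\lambda/\omega}\,d\lambda+s+CsR\,\omega^{-s_\kappa}\widetilde Q_\alpha+2s .$$

The first term equals $\omega^sQ^{\rm HT}_\alpha/\alpha$, which is at most $\omega^s\widetilde Q_\alpha$. Take $\omega:=(2+R)^{1/s_\kappa}$ and use $\widetilde Q_\alpha\ge1$. We obtain $Q^\kappa_\alpha\le\omega^se^{Cs}\widetilde Q_\alpha$, which is the claim. ∎

## 4 Approximate Recoverability

### 4.1 A Recovery Inequality between Two Rényi Orders

The following inequality bounds the recovery fidelity by a difference of sandwiched Rényi divergences. The order used at the input is slightly higher than the order used at the output.

**Proposition 4.1 (Two-Order Recovery Inequality).** *Let $s\in(0,\frac12]$ and $\alpha=1+s$, and define $\beta\in(1,\infty]$ by $\beta'=\alpha'-2$. For every state $\gamma$ there is a channel $\mathcal R_s$, depending only on $s,\gamma,\mathcal N$, such that*

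$$-2\log F\big(\rho,\mathcal R_s\circ\mathcal N(\rho)\big)\le\widetilde D_\beta(\rho\|\gamma)-\widetilde D_\alpha(\mathcal N(\rho)\|\mathcal N(\gamma))$$

*for all states $\rho$ supported in $\operatorname{supp}\gamma$.*

*Proof.* Write $\rho_B:=\mathcal N(\rho)$ and $\gamma_B:=\mathcal N(\gamma)$. For $t\in\mathbb R$, let $t_1:=t/(2\alpha)$ and $t_2:=t/(2(1-s))$. Define the channels

$$\mathcal R_{s,t}(Y):=\gamma^{\frac12-it_2}\,\widehat{\mathcal N}\big(\gamma_B^{-\frac12+it_1}Y\gamma_B^{-\frac12-it_1}\big)\,\gamma^{\frac12+it_2},\qquad\mathcal R_s:=\int\mathcal R_{s,t}\,d\mathsf m^1_s(t).$$

Each $\mathcal R_{s,t}$ is a Petz map with different rotation angles at its input and output.

Let $V$ be a Stinespring isometry for $\mathcal N$, and put $A:=\gamma_B^{-1/(2\alpha')}\rho_B\,\gamma_B^{-1/(2\alpha')}$. With powers of $A$ taken on its support, consider

$$\Gamma(z):=\big(A^{z/2}\gamma_B^{-z/(2\alpha)}\otimes I\big)\,V\,\gamma^{\frac{z-s}{2(1-s)}}\rho^{1/2}.$$

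We have $1/\beta'=s/(1-s)$, so $\frac{1-s}{2\beta}+s=\frac12$. Lemma 2.2 therefore applies with $\theta=s$, $p_0=2\beta$, $p_1=1$ and $p_\theta=2$. We evaluate its three terms.

First, $s/\alpha=1/\alpha'$ gives $\|\Gamma(s)\|_2^2=\operatorname{Tr}A^{1+s}$. Hence

$$\log\|\Gamma(s)\|_2=\tfrac s2\widetilde D_\alpha(\rho_B\|\gamma_B).$$

Second, imaginary powers are contractions, so

$$(1-s)\log\|\Gamma(it)\|_{2\beta}\le(1-s)\log\,[\rho^{1/2}]_{\beta,\gamma}=\tfrac s2\widetilde D_\beta(\rho\|\gamma).$$

Third, $1/\alpha+1/\alpha'=1$ gives $\Gamma(1+it)^*\Gamma(1+it)=\rho^{1/2}\mathcal R_{s,t}(\rho_B)\rho^{1/2}$. Hence

$$\|\Gamma(1+it)\|_1=F(\rho,\mathcal R_{s,t}(\rho_B)).$$

After division by $s/2$, Lemma 2.2 reads

$$\widetilde D_\alpha(\rho_B\|\gamma_B)\le\widetilde D_\beta(\rho\|\gamma)+2\int\log F(\rho,\mathcal R_{s,t}(\rho_B))\,d\mathsf m^1_s(t).$$

Concavity of the logarithm and of the fidelity completes the proof. ∎

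### 4.2 The Recovery Guarantee

For one value of $s$, the gap $\widetilde D_\beta-\widetilde D_\alpha$ may be large. Over a sequence of consecutive orders, however, these gaps sum to at most $R$.

**Theorem 4.2 (Recovery from an Expansion Coefficient).** *Let $\eta\in(0,1)$, $R>0$, $\gamma\in\operatorname{Im}\mathcal M$ and $b:=\sqrt{R\log(1/\eta)}$. Suppose that $\check\eta_\kappa^{\rm Riem}(\mathcal N;\operatorname{Im}\mathcal M)\ge\eta$ for a tame kernel $\kappa$. Then there is a channel $\mathcal R$ such that every $\rho\in\operatorname{Im}\mathcal M$ with $\rho\le e^R\gamma$ satisfies*

$$F(\rho,\mathcal R\circ\mathcal N(\rho))\ge(2+R)^{-C_{\kappa,\eta}}\,e^{-b},$$

*where $C_{\kappa,\eta}$ depends only on $\kappa$ and $\eta$. For $\kappa=\kappa_{\rm BKM}$, the right-hand side can be replaced by $\frac{\eta}{14\sqrt{1+b}}e^{-b}$.*

*Proof.* Put $a:=\log(1/\eta)$ and $K:=\lceil\sqrt{R/a}\,\rceil$. Then $R/K\le b$ and $(K+1)a\le b+2a$.

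Let $s_j:=1/(2j)$ and $\alpha_j:=1+s_j$ for $j\ge1$, and let $\alpha_0:=\infty$. Thus $\alpha_j'=2j+1$ for all $j\ge0$. Take $j_0:=0$ in the BKM case and $j_0:=\lceil1/(2s_\kappa)\rceil$ in the general case. The recovery channel is

$$\mathcal R:=\frac1K\sum_{j=j_0+1}^{j_0+K}\mathcal R_{s_j}.$$

Since $\mathcal N(\rho)\le e^R\mathcal N(\gamma)$, the comparisons of Section 3 apply both before and after the channel. Combined with Lemma 3.1, they give

$$\widetilde D_{\alpha_j}(\mathcal N(\rho)\|\mathcal N(\gamma))\ge\widetilde D_{\alpha_j}(\rho\|\gamma)-2ja-c_j$$

for each $j$ in the sum. In the BKM case, Proposition 3.2 allows $c_j=\log64+\log(1+R/j)$. In the general case, Propositions 3.3 and 3.4 allow $c_j=C_{\kappa,\eta}\log(2+R)$, because $1/s_j\le2(j_0+K)$.

Proposition 4.1 now gives

$$-2\log F(\rho,\mathcal R_{s_j}\circ\mathcal N(\rho))\le\widetilde D_{\alpha_{j-1}}(\rho\|\gamma)-\widetilde D_{\alpha_j}(\rho\|\gamma)+2ja+c_j .$$

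We average over $j$. The Rényi terms telescope to at most $R$, and $\log F$ is concave in its second argument. Therefore

$$-2\log F(\rho,\mathcal R\circ\mathcal N(\rho))\le\frac RK+(2j_0+K+1)a+\frac1K\sum_jc_j\le2b+2(j_0+1)a+\frac1K\sum_jc_j .$$

This proves the general bound. In the BKM case,

$$\frac1K\sum_{j=1}^K\log\Big(1+\frac Rj\Big)\le\log\Big(1+\frac RK\Big)+\frac1K\log\frac{K^K}{K!}\le\log(1+b)+1 .$$

The stated constant follows from $\sqrt{64e}<14$. ∎

## 5 Optimality

### 5.1 Channels that Imitate an Erasure

In our examples, the encoding reveals a geometrically distributed number of hash values of its input, and the noise deletes the last one. A geometric distribution shifted down by one step is a mixture of its original form with a point mass at zero. On average over the hash functions, the deletion therefore acts on divergences as an erasure does.

We use independent hash functions for lists of different lengths, which prevents a shortened list from standing in for an intact one. To pass from an average statement to a uniform one, we use concentration and a net, as in the empirical method for embedding subspaces of $L_p$ [27].

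**Proposition 5.1.** *There is an absolute constant $C_0$ with the following property. Let $\eta\in(0,1)$, $\delta\in(0,\frac12]$ and $K\in\mathbb N$. For $0\le k<K$, let $1\le r_k\le q_k$ be integers whose ratios $L_k:=q_k/r_k$ satisfy $L_k\le L_0$. Set $q_K=r_K=L_K=1$ and*

$$p_k:=(1-\eta)\eta^k\ \ (k<K),\qquad p_K:=\eta^K,\qquad\Lambda:=\prod_kL_k,\qquad M:=\prod_kq_k .$$

*Suppose that $d\ge3$ is an integer with*

$$d\ \ge\ \frac{C_0L_0\Lambda}{\delta^2}\,\log\frac{dKM}{(1-\eta)\delta}.\tag{13}$$

*Then there are classical channels $\mathcal M,\mathcal N$ with $d_A=d$ such that:*

*(i) $\check\eta_f^{\rm std}(\mathcal N;\operatorname{Im}\mathcal M)\ge\eta$ and $\check\eta_\kappa^{\rm Riem}(\mathcal N;\operatorname{Im}\mathcal M)\ge\eta$ for all $f\in\mathcal F$ and $\kappa\in\mathcal K$;*

*(ii) $F_{\rm rec}(\mathcal N;\operatorname{Im}\mathcal M)\le(1+2\delta)\Sigma$, where $\Sigma:=\sum_{k=0}^Kp_kL_k^{-1/2}$;*

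*(iii) $\chi(\mathcal M)\le\sum_{k<K}\eta^k\log L_k+3\delta$.*

*Proof.* *Step 1 (the channels).* Set

$$w:=\frac{\delta}{L_0\log d},\qquad\varepsilon:=\frac{(1-\eta)w}3,\qquad n:=\Big\lceil\frac{4d}{\varepsilon^2}\log\frac{3d}\varepsilon\Big\rceil .$$

For $i\in[n]$, $0\le j\le k\le K$ and $x\in[d]$, draw independent uniform values $h_{i,k,j}(x)\in\mathbb Z_{q_j}$. These values are fixed once and define the channels.

On input $x$, the channel $\mathcal M$ outputs the starred symbol $(*,x)$ with probability $w$. Otherwise it independently draws a uniform $i\in[n]$, a *level* $k$ with probability $p_k$, and uniform $e_j\in\{0,\dots,r_j-1\}$. It then outputs

$$y=(i,k,c_0,\dots,c_k),\qquad c_j:=h_{i,k,j}(x)+e_j\bmod q_j .$$

The channel $\mathcal N$ fixes starred symbols and otherwise deletes $c_k$. We denote its output by $z$.

For unstarred $y$ and $z$ of level $k$, let $S_y,T_z\subseteq[d]$ be the sets of inputs that can produce them. The transition probabilities are

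$$\mathcal M(y|x)=\frac{(1-w)p_k}{n\prod_{j\le k}r_j}\mathbf 1[x\in S_y],\qquad\mathcal{NM}(z|x)=\frac{(1-w)p_k}{n\prod_{j<k}r_j}\mathbf 1[x\in T_z].\tag{14}$$

Write $\pi_k:=\prod_{j<k}L_j^{-1}$, so that $\pi_0=1$ and $\pi_{K+1}=\pi_K=1/\Lambda$. Over the random choice of $h$, inputs belong to a given $S_y$ independently with probability $\pi_{k+1}$. They belong to a given $T_z$ independently with probability $\pi_k$.

*Step 2 (expansion).* We show that, with probability greater than $\frac12$,

$$\sum_z\big((\mathcal{NM}v)(z)\big)_+\ \ge\ \eta\sum_y\big((\mathcal Mv)(y)\big)_+\qquad\text{for all }v\in\mathbb R^d.\tag{15}$$

Let $|v_+|:=\sum_x(v_x)_+$. The difference between the two sides of (15) can be written as

$$(1-\eta)w\,|v_+|+\frac1n\sum_{i=1}^nU_i(v),\tag{16}$$

where $U_i(v)/n$ collects the unstarred outputs with index $i$. For fixed $v$, the variables $U_i(v)$ are independent and satisfy $|U_i(v)|\le|v_+|$. Each $U_i$ is $2$-Lipschitz in the $\ell_1$ norm.

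Define $\varphi_k(v):=\pi_k^{-1}\,\mathbb E\big(\sum_xv_x\zeta_x\big)_+$, where the $\zeta_x$ are independent Bernoulli variables of mean $\pi_k$. By (14),

$$\mathbb E\,U_i(v)=(1-w)\sum_{k=0}^Kp_k\big(\varphi_k(v)-\eta\varphi_{k+1}(v)\big)=(1-w)p_0\varphi_0(v)\ge0 .$$

The cancellation uses $\eta p_{k-1}=p_k$ for $1\le k<K$, together with $\varphi_{K+1}=\varphi_K$ and $\eta(p_{K-1}+p_K)=p_K$.

It suffices to prove (15) when $|v_+|=1$. In that case, raising all entries below $-1$ to $-1$ leaves $(\sum_{x\in S}v_x)_+$ unchanged for every set $S$. We may therefore assume $v\in[-1,1]^d$.

Round each coordinate towards zero to a multiple of $\varepsilon/d$. This keeps $|v_+|\le1$ and changes each $U_i$ by at most $2\varepsilon$. There are at most $(3d/\varepsilon)^d$ rounded vectors. For each of them, Hoeffding's inequality gives

$$\Pr\Big[\frac1n\sum_iU_i<-\varepsilon\Big]\le e^{-n\varepsilon^2/2}\le(3d/\varepsilon)^{-2d}.$$

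So, with probability greater than $\frac12$, the average in (16) is at least $-3\varepsilon=-(1-\eta)w$ whenever $|v_+|=1$. This proves (15).

For probability vectors $P,Q$ with equal support, we have the representation [28]

$$D_f(P\|Q)=\int_1^\infty\Big(f''(\lambda)E_\lambda(P\|Q)+\lambda^{-3}f''(1/\lambda)E_\lambda(Q\|P)\Big)d\lambda .$$

By (15), every hockey-stick divergence on $\operatorname{Im}\mathcal M$ retains at least the proportion $\eta$. Since $f''\ge0$, the same holds for $D_f$. The Riemannian statement follows from (5), because all the semi-norms agree on diagonal operators. Thus (15) implies (i).

*Step 3 (overlaps).* Let $z$ and $y$ be unstarred, of levels $k$ and $l$ respectively. The variable $|T_z\cap S_y|$ is binomial, and its success probability is at most $\pi_k(L_kL_l)^{-1/2}$. There are two cases.

- If $z$ and $y$ have the same index and level, the probability is at most $\pi_{k+1}=\pi_k/L_k$.
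- Otherwise they use independent hash values. The probability is then $\pi_k\pi_{l+1}$, and $\pi_{l+1}\le\min\{L_0^{-1},L_l^{-1}\}\le(L_kL_l)^{-1/2}$.

By the Chernoff bounds, each of the inequalities

$$\sqrt{L_l}\,|T_z\cap S_y|\le(1+\delta)\,d\,\pi_kL_k^{-1/2},\qquad|S_y|\ge(1-\delta)\,d\,\pi_{l+1}\tag{17}$$

fails with probability at most $\exp(-\delta^2d/(3L_0\Lambda))$. There are at most $2(n(K+1)M)^2$ such inequalities, and the logarithm of this number is at most $C\log\frac{dKM}{(1-\eta)\delta}$. For $C_0$ large enough, (13) ensures that they all hold with probability greater than $\frac12$. We fix $h$ satisfying both (15) and (17).

*Step 4 (recovery).* Let $\mathcal R$ be any recovery channel. Dephasing its output cannot decrease the fidelity with a diagonal state, so we may take $\mathcal R$ to be classical. Put

$$P(x,y):=\tfrac1d\,\mathcal M(y|x),\qquad\widehat P(x,y):=\tfrac1d\sum_z\mathcal R(y|z)\,\mathcal{NM}(z|x).$$

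Define $H(x,y):=\sqrt{L_l}\,\mathbf 1[x\in S_y]$ for $y$ of level $l$, and $H(x,(*,x')):=\mathbf 1[x=x']$. This function is positive on the support of $P$. The smallest fidelity over inputs is at most the average, which equals

$$\sum_{x,y}\sqrt{P\widehat P}\ \le\ \frac12\sum_{\operatorname{supp}P}\frac PH+\frac12\sum_{x,y}\widehat PH.\tag{18}$$

Since $\Sigma\ge L_0^{-1/2}$, we have $w\le w\sqrt{L_0}\le\delta\Sigma$. The first sum on the right of (18) is therefore $(1-w)\Sigma+w\le(1+\delta)\Sigma$.

For the second sum, every $z$ of level $k$ and every $y$ satisfy

$$\sum_{x\in T_z}H(x,y)\le(1+\delta)\,d\,\pi_kL_k^{-1/2}.$$

For unstarred $y$ this is (17). For starred $y$ it follows from $d\ge L_0\Lambda$. There are $n\prod_{j<k}q_j$ symbols $z$ of level $k$, so by (14) their total contribution is at most $(1+\delta)p_kL_k^{-1/2}$. The starred symbols $z$ contribute at most $w\sqrt{L_0}$. The second sum is thus at most $(1+2\delta)\Sigma$, which proves (ii).

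*Step 5 (capacity).* Take $\gamma=\mathcal M(I/d)$. The ratio $\mathcal M(y|x)/\gamma(y)$ equals $d/|S_y|$ when $x\in S_y$, and equals $d$ at $y=(*,x)$. By (17),

$$D(\mathcal M(\cdot|x)\|\gamma)\le w\log d+\log\frac1{1-\delta}+\sum_kp_k\sum_{j\le k}\log L_j\le3\delta+\sum_{j<K}\eta^j\log L_j .$$

Convexity extends this to all input states, which proves (iii). ∎

### 5.2 The Optimal Dependence on the Dimension

We now choose the ratios $L_k$ so that all levels below $K$ contribute about equally to the fidelity.

**Theorem 5.2 (The Square-Root Law).** *Let $\eta\in(0,1)$, $d\ge2$ and $b:=\sqrt{\log(1/\eta)\log d}$.*

*(i) There is an absolute constant $C$ such that*

$$\frac{\eta}{14\sqrt{1+b}}\,e^{-b}\ \le\ F^{\rm std}_{x\log x}(\eta,d)=F^{\rm Riem}_{\rm BKM}(\eta,d)\ \le\ C\eta^{-C}(1+b)\,e^{-b}.$$

*The upper bound holds for all $f\in\mathcal F$ and $\kappa\in\mathcal K$, and a single pair of classical channels witnesses it for all of them.*

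*(ii) If $\kappa$ is tame and $\eta$ is fixed, then, as $d\to\infty$,*

$$\log F_\kappa^{\rm Riem}(\eta,d)=-\sqrt{\log(1/\eta)\log d}+O(\log\log d).$$

*The implied constant depends only on $\kappa$ and $\eta$. The same holds for $F_f^{\rm std}(\eta,d)$ whenever $\kappa_f$ is tame.*

*Proof.* Every $\rho\in\operatorname{Im}\mathcal M$ satisfies $\rho\le d\,\mathcal M(I/d_A)$. All the lower bounds therefore follow from Theorem 4.2 with $R=\log d$, together with (5). It remains to prove the upper bound in (i).

Put $a:=\log(1/\eta)$, $R:=\log d$ and $B:=b-C_1(1+a)$, where $C_1\ge3$ is an absolute constant chosen below. If $B\le1$, then $e^{1+C_1}\eta^{-C_1}e^{-b}\ge1$, and the classical identity channels suffice. So assume $B>1$, and apply Proposition 5.1 with

$$K:=\lceil B/a\rceil,\qquad q_k=L_k:=\big\lfloor e^{2(B-ka)}\big\rfloor\ \ (k<K),\qquad r_k:=1,\qquad\delta:=\tfrac12 .$$

We first verify (13). Summing the exponents gives

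$$\log(L_0\Lambda)\le4B+\frac{B^2}a\le\frac{(B+2a)^2}a\le\frac{b(B+2a)}a\le R-(C_1-2)(1+a)\sqrt{R/a}\le R-2(C_1-2)\sqrt R .$$

From $b>1$ we get $1/a\le R$. Hence $K\le R+1$ and $1/(1-\eta)\le1+1/a\le R+1$. Also $M=\Lambda\le d$. Finally, $b>C_1(1+a)\ge2C_1\sqrt a$ implies $R>4C_1^2$, so in particular $d\ge3$.

The right-hand side of (13) is therefore at most $CR\,e^{-2(C_1-2)\sqrt R}\,d$, with $C$ independent of $C_1$. This is at most $d$ once $C_1$ is large enough.

To bound the fidelity, note that $L_k^{-1/2}\le\sqrt2\,e^{-B}\eta^{-k}$ for $k<K$. Moreover, $\eta^K\le e^{-B}$ and $K(1-\eta)\le B+1$. Proposition 5.1(ii) gives

$$F_{\rm rec}\le2\big(\sqrt2\,K(1-\eta)+1\big)e^{-B}\le6(1+b)\,e^{C_1}\eta^{-C_1}e^{-b}.\qquad∎$$

In particular, the equivalence between coefficient one and perfect recovery has no dimension-free approximate version.

**Corollary 5.3 (No Dimension-Free Recoverability).** *For any sequence $\eta_d\in[\frac12,1)$, we have $F^{\rm std}_{x\log x}(\eta_d,d)\to0$ if and only if $(1-\eta_d)\log d\to\infty$. In particular, there are pairs of classical channels for which every divergence and Riemannian expansion coefficient tends to one while $F_{\rm rec}$ tends to zero.*

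*Proof.* If $(1-\eta_d)\log d\to\infty$, then $b\to\infty$ and the upper bound of Theorem 5.2(i) tends to zero. The converse follows from (1). For the last assertion, take $\eta_d=1-(\log d)^{-1/2}$ for large $d$. ∎

### 5.3 The Optimal Dependence on the Holevo Capacity

Theorem 4.2 uses the operator inequality $\rho\le e^R\gamma$. If only $D(\rho\|\gamma)$ is bounded, then the fidelity form of [4, Corollary 6.2] is already the best possible statement.

**Theorem 5.4 (Exact Optimality at Fixed Capacity).** *For all $\eta\in(0,1)$ and $\chi>0$,*

$$\inf\Big\{F_{\rm rec}(\mathcal N;\operatorname{Im}\mathcal M):\ \chi(\mathcal M)\le\chi,\ \ \check\eta^{\rm Riem}_{\rm BKM}(\mathcal N;\operatorname{Im}\mathcal M)\ge\eta\Big\}=e^{-(1-\eta)\chi/2},$$

*where all finite dimensions are allowed. The infimum is unchanged if the channels are required to be classical, with every divergence and Riemannian expansion coefficient at least $\eta$.*

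*Proof.* The lower bound is (1). For the upper bound, choose a rational $L>1$ with $\log L<(1-\eta)\chi$. Take $L_k=L$ for all $k<K$, and take $\delta$ small enough that $\frac{\log L}{1-\eta}+3\delta\le\chi$. Condition (13) holds for all large $d$.

Proposition 5.1 then gives an admissible classical pair with

$$F_{\rm rec}\le(1+2\delta)\big(L^{-1/2}+\eta^K\big).$$

Let $\delta\to0$ and $K\to\infty$, and then let $\log L\uparrow(1-\eta)\chi$. ∎

### 5.4 Failure for the Maximal Semi-norm

The hypothesis on the kernel in Theorem 5.2(ii) cannot simply be dropped.

**Proposition 5.5.** *For all $\eta\in(0,1]$ and $d\ge2$, we have $F^{\rm Riem}_{\kappa_{\max}}(\eta,d)=d^{-1/2}$.*

*Proof.* The recovery map that always outputs $\gamma=\mathcal M(I/d_A)$ has fidelity at least $d^{-1/2}$, because $\gamma\ge\rho/d$.

Conversely, let $\mathcal M$ be complete dephasing on $\mathbb C^d$. Let $\mathcal N$ measure in the standard basis and prepare $|\psi_x\rangle\in\mathbb C^d$ on outcome $x$. Choose these unit vectors to be linearly independent and within distance $\varepsilon$ of one fixed unit vector, and let $\Psi$ be the matrix with columns $|\psi_x\rangle$. For diagonal $\rho>0$ and diagonal Hermitian $X$,

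$$\operatorname{Tr}\big[(\Psi X\Psi^*)(\Psi\rho\Psi^*)^{-1}(\Psi X\Psi^*)\big]=\operatorname{Tr}\big[\Psi X^2\rho^{-1}\Psi^*\big]=\operatorname{Tr}X^2\rho^{-1}.$$

The same computation applies to singular $\rho$ after restriction to its support. The expansion coefficient for $\kappa_{\max}$ is therefore one. On the other hand, every channel $\mathcal R$ satisfies

$$\frac1d\sum_x\langle x|\mathcal R(|\psi_x\rangle\langle\psi_x|)|x\rangle\le\frac1d+\varepsilon .$$

Thus $F_{\rm rec}^2\le1/d+\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## 6 Conclusion and Open Problems

We have determined how much recoverability an expansion coefficient certifies on the image of a channel. For fixed $\eta$ and encoded dimension $d$, the worst-case fidelity is $e^{-\sqrt{\log(1/\eta)\log d}}$ up to powers of $\log d$, for the relative entropy and for every tame Riemannian semi-norm (Theorem 5.2). When only the Holevo capacity is bounded, the earlier guarantee for the relative entropy is exact (Theorem 5.4). Classical channels witness both statements.

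Three questions remain open. First, our bounds for the relative entropy leave a prefactor between $(1+b)^{-1/2}$ and $1+b$. Does the correct prefactor distinguish quantum channels from classical ones?

Second, what is the law for kernels that are not tame but satisfy $x\kappa(x)\to0$ as $x\to0^+$? Neither Theorem 5.2(ii) nor Proposition 5.5 covers them.

Finally, one can bound the input dimension $d'$ of $\mathcal N$ in place of that of $\mathcal M$. Theorem 4.2 still applies with $R=\log d'$, because a state $\gamma\in\operatorname{Im}\mathcal M$ maximising the determinant on the joint support satisfies $\operatorname{Tr}\gamma^{-1}\rho\le d'$ throughout $\operatorname{Im}\mathcal M$. For fixed $\eta$, our examples have $d'\le d^{2+o(1)}$. In that formulation, the constant multiplying $\sqrt{\log(1/\eta)\log d'}$ therefore lies between $1/\sqrt2$ and $1$, and we have not determined it.
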